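# Universal Sum-Product Networks: The Cost of Fixing the Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Poon and Domingos proposed to learn a sum-product network (SPN) by fixing a dense architecture, fitting its weights, and pruning. How large must the architecture be for this procedure to have access to every small SPN? We study complete and consistent architectures over $n$ Boolean variables, with non-negative weights. For any fixed $c\ge2$ and large $n$, the smallest one that represents all SPNs of size $n^c$ has between $1.333^n$ and $1.345^n$ edges. The lower bound holds even for approximating SPNs of linear size. Among decomposable architectures with subexponentially many decompositions, the optimal size is $2^{n/2\pm o(n)}$. We also determine, up to a constant factor, what smaller architectures achieve. Let $30\log n\le b\le H\le n/1000$. In the worst case over SPNs of size $n^4$ and entropy at most $H$, the best architecture of size $2^b$ improves on the uniform distribution by $\Theta(nb/H)$ bits. A naive Bayes mixture attains this bound.

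## 1 INTRODUCTION

The purpose of a generic architecture is to turn the search for a model into a search for weights. For multilayer perceptrons little is lost by doing so, since a dense network of polynomial size contains every small network. Poon and Domingos [1] carried this approach over to sum-product networks. Their learner generates a complete and consistent network without looking at the data, fits the weights, and deletes the edges whose weights vanish. Inference is then tractable throughout learning. They build the initial network from polynomially many subsets of the variables and decompositions of those subsets, chosen by locality or at random. Later systems such as RAT-SPNs [2] follow the same plan.

The analogy with perceptrons has a weak point. Completeness and consistency constrain which variables lie below each node, and no choice of weights changes these sets. An architecture must therefore anticipate how the target distribution groups its variables. It can do so by offering many different subsets, or by offering enough nodes per subset to compensate for a poor match. This raises the question: what is the smallest architecture that can represent every small SPN?

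We determine the exponent of its size to within three percent. The size is at least $2^{(\lambda-o(1))n}$ and at most $2^{(\gamma+o(1))n}$, where
$$\lambda=\log\tfrac43=0.4150\ldots,\qquad \gamma=\frac1{4\log(3/2)}=0.4273\ldots$$
and logarithms are in base 2. The construction combines the two remedies. It offers just enough subsets for one of them to agree with the target's grouping on about two thirds of the variables, and it uses extra nodes to remember the rest. With only subexponentially many decompositions, the best exponent for a decomposable architecture is $1/2$.

Since these sizes are out of reach in practice, we then ask how much likelihood a smaller architecture can guarantee. On low-entropy targets, no fixed architecture guarantees more than a constant times the gain of a flat mixture of the same size. All of our bounds concern the best possible weights, so no change to gradient descent or EM can overcome them.

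## 2 UNIVERSAL ARCHITECTURES

An SPN over Boolean variables $X_1,\ldots,X_n$ is a rooted DAG of products and non-negatively weighted sums, with indicators $x_i,\bar x_i$ as leaves. The *scope* of a node is the set of variables below it. The SPN is *complete* if the children of each sum have equal scopes. It is *consistent* if no product has $x_i$ below one child and $\bar x_i$ below another, and *decomposable* if the children of each product have disjoint scopes. All SPNs in this paper are complete and consistent. Size means number of edges. We do not require sums and products to alternate, which changes sizes by at most a constant factor.

**Definition 1** *An* architecture *is an SPN over $X_1,\ldots,X_n$ whose weights are unspecified. It* represents *a distribution if, for some weights, its values on complete states are a positive multiple of that distribution.*

**Definition 2** *An architecture is* $t$-universal *if it represents every distribution that has an SPN of size at most $t$.*

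The *decomposition* of a product node is the set of its children's scopes. Many nodes may have the same decomposition. The scheme in [1] produces decomposable architectures with polynomially many decompositions.

We call an architecture *normal* if it is decomposable, its products have two children, and the weights at each sum are required to add up to one. The following lemma is due to Peharz et al. [3]. We include a proof because we need the new graph to be independent of the weights.

**Lemma 1** *For every architecture of size $s$, some normal architecture with $O(ns)$ nodes represents every distribution that it represents.*

*Proof.* Call a variable *fixed* at a node $v$ if exactly one of its indicators occurs at or below $v$. Working upward, we write the value of $v$ on complete states as the product of three terms: a constant, the indicators of its fixed variables, and a distribution $Q_v$ over the rest of its scope. For a leaf, $Q_v=1$.

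At a product, consistency implies that a variable shared by two children is fixed in both, with the same indicator. Hence $Q_v=\prod_cQ_c$ is a decomposable product over the children $c$.

At a sum, completeness implies that every variable fixed at $v$ is fixed at each child $c$. Multiply $Q_c$ by the indicators fixed at $c$ but not at $v$. Then $Q_v$ is a mixture of these products, with arbitrary weights if the constant is zero.

Finally, restore the fixed indicators at the root and make all products binary. □

If the architecture is already decomposable, it suffices to rescale the weights and split the products. Each decomposition then gives rise to fewer than $n$ binary ones.

The next lemma is a probabilistic form of standard circuit decompositions [4, 5].

**Lemma 2** *Let $n\ge2$, and let a normal architecture with $N$ nodes represent $Q$.*

*(a) $Q$ is a mixture of at most $N$ distributions, each of which is a product across a partition $(A_1,A_2,A_3)$ of the variables with all $|A_i|\le n/2$.*

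*(b) For every integer $1\le\ell\le n$ there is a dictionary of at most $N^2$ distributions, each over at most $\ell$ variables, such that $Q$ is a mixture of products of at most $4n/\ell$ dictionary entries. In each product the scopes partition the variables.*

*The partitions in (a) and the scopes in (b) do not depend on the weights.*

*Proof.* Let $Q_u$ be the distribution at node $u$, and $|u|$ the size of its scope. At each product, call a child with the larger scope *heavy*. Descend from $u$, choosing a child according to the weights at sums and taking the heavy child at products. Stop at the first product $v$ whose heavy child has at most $a$ variables, where $1\le a<|u|$. Then $|v|>a$. Conditioning on $v$ gives
$$Q_u=\sum_v\pi_{uv}\,g_{uv}\,Q_{v_1}Q_{v_2}.\tag{1}$$
Here $\pi_{uv}$ is the probability of stopping at $v$, the nodes $v_1,v_2$ are its children, and $g_{uv}$ is a distribution over the variables of $u$ outside $v$. Taking $u$ to be the root and $a=n/2$ proves (a).

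For (b), apply (1) with $a=|u|-\ell$, starting at the root and continuing recursively on every $Q_u$ with $|u|>\ell$. The dictionary consists of the resulting $g_{uv}$ and the $Q_u$ with $|u|\le\ell$.

We claim that any one product obtained from a node with $|u|>\ell$ involves at most $2|u|/\ell-1$ applications of (1). By induction, the count is at most $1+(2|u|/\ell-2)$ if both children are expanded. It is at most $2(|u|-\ell)/\ell$ if one is expanded, and it is 1 if neither is. This proves the claim. Each application adds two factors, so there are at most $4n/\ell$ factors. □

We compare distributions by their *fidelity*, $F(P,Q)=\big(\sum_x\sqrt{P(x)Q(x)}\big)^2$. Their total variation distance is at least $1-\sqrt{F(P,Q)}$. For a mixture $Q=\sum_v\pi_vR_v$, subadditivity of the square root and Cauchy–Schwarz give
$$F(P,Q)\le\Big(\sum_v\sqrt{\pi_vF(P,R_v)}\Big)^2\le\sum_vF(P,R_v).\tag{2}$$

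Given a partition $(A_1,A_2,A_3)$, let $\phi(P)$ be the largest fidelity between $P$ and a product across that partition. Equivalently, writing $x^i$ for the restriction of $x$ to $A_i$,
$$\sqrt{\phi(P)}=\max\sum_x\sqrt{P(x)}\,f_1(x^1)f_2(x^2)f_3(x^3),$$
where the $f_i$ range over non-negative functions of Euclidean norm one. For a distribution over a subset of the variables, we restrict the partition to that subset. The first part of the next lemma is known for non-negative tensors [6].

**Lemma 3** *(a) If $P'$ and $P''$ have disjoint scopes, then $\phi(P'P'')\le\phi(P')\phi(P'')$.*

*(b) Let $S$ be a set of $L$ variables, and let $P$ be uniform on the column space of a uniformly random $L\times k$ matrix $G$ over $\mathbb F_2$. Then*
$$\mathbb E_G\,\phi(P)\le2^{-k}+2^{k-L}+\sum_{i=1}^32^{-|S\setminus A_i|}.$$

*Proof.* (a) Fix the variables of $P'$ and sum over those of $P''$. The result is at most $\sqrt{\phi(P'')}$ times the product of the norms of the restricted $f_i$. As functions of the fixed variables, these three norms are themselves unit vectors. The remaining sum is therefore at most $\sqrt{\phi(P')}$.

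(b) Let $C$ be the column space. Cauchy–Schwarz over $x^1$ gives
$$\Big(\sum_{x\in C}f_1(x^1)f_2(x^2)f_3(x^3)\Big)^2\le\sum_{\substack{x,y\in C\\x^1=y^1}}\big[f_2(x^2)f_3(y^3)\big]\big[f_2(y^2)f_3(x^3)\big].$$
By $2ab\le a^2+b^2$ and the symmetry between $x$ and $y$, the right side is at most the sum of $f_2(x^2)^2f_3(y^3)^2$ over the same pairs.

These pairs form a vector space, on which $(x,y)\mapsto(x^2,y^3)$ is linear. If its kernel has $J$ elements, the last sum is at most $J$. Thus $\phi(P)\le J/|C|$.

Let $G_i$ consist of the rows of $G$ in $A_i$, and let $J'$ count the pairs $u,v\in\mathbb F_2^k$ with
$$G_1(u-v)=0,\qquad G_2u=0,\qquad G_3v=0.$$
Since $J'=J|\ker G|^2$ and $|C|=2^k/|\ker G|$, we have $\phi(P)\le2^{-k}J'$.

The pair $(0,0)$ contributes 1 to $\mathbb EJ'$. For each $i$, there are fewer than $2^k$ pairs in which only the $i$th of $u-v,u,v$ vanishes, and each contributes $2^{-|S\setminus A_i|}$. Each of the remaining pairs, fewer than $2^{2k}$ in number, contributes $2^{-L}$. Adding these proves the bound. □

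**Theorem 1** *Fix $0<h\le1/2$ and $\varepsilon>0$, and let $\mu=\min(h,\lambda)$. For large $n$ there is a random target $P$, always having an SPN of size $O(n)$ and at most $2^{hn}$ states in its support, such that every architecture of size $s$ satisfies*
$$\mathbb E\,\sup_QF(P,Q)\le s\,2^{-(\mu-\varepsilon)n}.$$
*The supremum is over the distributions that the architecture represents.*

*Proof.* Fix an integer $L\ge\max(3/\varepsilon,1/h)$, and let $k=\lfloor hL\rfloor$ and $m=\lfloor n/L\rfloor$. Order the variables at random and cut the order into blocks $S_1,\ldots,S_m$ of length $L$. Set any leftover variables to zero. Give each block an independent distribution drawn as in Lemma 3(b), and let $P$ be their product. Each block is a table of constant size, and the support has at most $2^{km}\le2^{hn}$ states.

Fix a partition with $p_i=|A_i|/n\le1/2$. Since $k\le L/2$, Lemma 3 bounds the expectation of $\phi(P)$ over the matrices by
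$$\prod_{j=1}^m\Big(2^{1-k}+\sum_{i=1}^32^{-|S_j\setminus A_i|}\Big).\tag{3}$$

Label each position in the random order by the part containing its variable. The labels are distributed as independent draws from $(p_1,p_2,p_3)$, conditioned on having counts $(|A_1|,|A_2|,|A_3|)$. This is a most likely count vector, so it has probability at least $(n+1)^{-2}$. For independent labels,
$$\mathbb E\,2^{-|S_j\setminus A_i|}=\Big(\frac{1+p_i}2\Big)^L\le\Big(\frac34\Big)^L.$$
Also $2^{1-k}\le4\cdot2^{-hL}$. Hence
$$\mathbb E\,\phi(P)\le(n+1)^2\big(7\cdot2^{-\mu L}\big)^m.$$

By Lemmas 1 and 2(a) and inequality (2), $\sup_QF(P,Q)$ is at most a sum of $\phi(P)$ over $O(ns)$ partitions determined by the architecture. The theorem follows because $(\log7)/L<\varepsilon$. □

Taking $h=1/2$ shows that an $n^2$-universal architecture has size at least $(4/3)^{n-o(n)}$. More generally, if $s\le2^{(\mu-3\varepsilon)n}$, then some linear-size target is at total variation distance at least $1-2^{-\varepsilon n}$ from everything the architecture represents.

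For $h\le\lambda$ the exponent is exact. A naive Bayes mixture with $2^{hn}$ components represents every distribution with that many states in its support. In this range, no architecture has a better exponent than one that simply lists the states.

The lower bound survives if the learner may rename the variables after seeing the target.

**Corollary 1** *Fix $\varepsilon>0$. For large $n$ and every architecture of size at most $2^{(\lambda-3\varepsilon)n}$, some SPN of size $O(n\log n)$ is at total variation distance at least $1-2\varepsilon$ from every distribution that the architecture represents under any permutation of its variables.*

*Proof.* Draw $r=\lceil2\varepsilon^{-2}\log n\rceil$ independent targets $P_j$ from Theorem 1 with $h=1/2$. For a fixed permutation, call $P_j$ *close* if $\sup_QF(P_j,Q)\ge2^{-\varepsilon n}$. By Markov's inequality this has probability at most $2^{-\varepsilon n}$. The probability that at least $\varepsilon r$ targets are close is thus at most $2^r2^{-\varepsilon^2rn}<1/n!$.

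Choose the targets so that fewer than $\varepsilon r$ are close under every permutation, and let $P$ be their average. For every representable $Q$,
$$\sum_x\min(P(x),Q(x))\le\sum_j\sum_x\min(P_j(x)/r,Q(x))\le\varepsilon+r2^{-\varepsilon n/2}.\qquad\square$$

Restricting the number of decompositions, as in [1], raises the exponent.

**Theorem 2** *A decomposable $n^2$-universal architecture with $2^{o(n)}$ decompositions has size at least $2^{n/2-o(n)}$.*

*Proof.* Use the target of Theorem 1 with $L$ even and $k=L/2$. For $0<\theta<1$, define $\lambda_\theta$ by $2^{-\theta\lambda_\theta}=(1+2^{-\theta})/2$. Then $\lambda_\theta\le1/2$, and $\lambda_\theta\to1/2$ as $\theta\to0$.

By Jensen's inequality, the expectation of $\phi(P)^\theta$ over the matrices is at most the $\theta$th power of (3). Using $(a+b)^\theta\le a^\theta+b^\theta$ and averaging over the order as before, we obtain
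$$\mathbb E\,\phi(P)^\theta\le(n+1)^2\big(5\cdot2^{-\theta\lambda_\theta L}\big)^m.$$

Only $2^{o(n)}$ distinct partitions occur in Lemma 2(a). Summing the expectation over them shows that some target satisfies, for all of them,
$$\phi(P)\le2^{-(\lambda_\theta-3/(\theta L)-o(1))n}.$$
The architecture represents this target, so (2) requires at least the reciprocal of this number of nodes. Take $\theta$ small and then $L$ large. □

## 3 UNIVERSAL ARCHITECTURES AND OTHER MODELS

Unrestricted Boolean and arithmetic circuits have universal circuits with polynomial overhead [7, 8]. Likewise, a sufficiently connected DAG of sums and products, of size polynomial in $t$, yields every SPN of size $t$ after pruning. That DAG is not complete and consistent before pruning. The exponential cost in Theorem 1 comes from imposing these conditions on the whole architecture.

Most SPN lower bounds exhibit a distribution that has no small SPN at all. Martens and Medabalimi [5] do this for spanning trees. Linear codes play a similar role in multi-partition communication complexity [9], which is closely tied to knowledge compilation [10]. Our targets do have small SPNs, and the difficulty is to serve all of them with one graph. Classical counting arguments for monotone circuits [11] can be adapted to show that some exponential size is needed. Our contribution is the value of the exponent, together with constructions that match or nearly match it.

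Closer to our question are lower bounds for circuits that follow a single variable tree [12, 13]. A recent preprint [14] treats sums of tree or interval terms. It proves a bound of $2^{\Omega(n^{1/3})}$ for approximating a polynomial-size decomposable circuit in total variation. That result permits complex weights, which ours does not. For non-negative weights, Theorem 1 covers arbitrary complete and consistent graphs, and its exponent is linear in $n$.

The construction in the next section uses random covering codes. Koivisto and Parviainen [15] similarly cover all orderings by restricted families of subsets, to trade space for time in dynamic programming. In our setting a subset need only be near the desired one, and each misplaced variable doubles the number of nodes.

Structure learners [16, 17] build the graph from the data, so our lower bounds do not apply to them.

## 4 CONSTRUCTING UNIVERSAL ARCHITECTURES

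Suppose the target factors across a set $B$ of half the variables, and the architecture offers a scope $A$. The mismatch can be repaired with $2^{|A\triangle B|}$ nodes of scope $A$. A typical $A$ needs $2^{n/2}$ nodes.

Among about $2^{\kappa n}$ random scopes, where $\kappa=5/3-\log3$, one will be within distance $n/3$ of $B$. The total cost of providing all of them is about $2^{(\kappa+1/3)n}=(4/3)^n$, as in Theorem 1. What remains is to build these scopes from the leaves, and extend them to the root, without a much larger cost along the way.

**Theorem 3** *For every $\varepsilon>0$ there is an $\eta>0$ such that, for large $n$, there are decomposable $2^{\eta n}$-universal architectures*

*(a) of size at most $2^{(1/2+\varepsilon)n}$, with at most $n^2$ decompositions; and*

*(b) of size at most $2^{(\gamma+\varepsilon)n}$.*

*Proof.* We take $\varepsilon$ small and prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$.

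Let $\eta=\varepsilon^2$ and $\ell=\lfloor\varepsilon n\rfloor$. By Lemmas 1 and 2(b), a target of size $2^{\eta n}$ is a mixture of at most $(N^2+1)^{4n/\ell}=2^{O(\varepsilon n)}$ products
$$f(x)=\prod_{j=1}^mf_j(x_{S_j}),\qquad m\le5/\varepsilon,\quad|S_j|\le\varepsilon n.\tag{4}$$
The non-empty blocks $S_j$ partition the variables, and may differ between products. It suffices to build an architecture that represents every product (4), since we can place $2^{O(\varepsilon n)}$ copies of it below one sum. For a union of blocks $B$, let $f_B$ be the product of the corresponding factors.

*Stations and links.* A *station* with scope $A$ and width $d$ consists of $2^d$ sum nodes with scope $A$. They are indexed by bit strings of length $d$, which we pad with zeros to compare different widths.

An *idle link* joins two stations with the same scope. It makes node $z$ of the first a child of node $z'$ of the second whenever $z$ and $z'$ are at Hamming distance at most two. A link *adding* $i\notin A$ leads to a station with scope $A\cup\{i\}$. It has the same pattern, but the children are the products of node $z$ with $x_i$ and with $\bar x_i$.

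Links preserve completeness and decomposability. A link has $O(n^22^d)$ edges, where $d$ is the width of either endpoint. To *add a set*, we use a chain of links adding its elements one at a time, or one idle link if the set is empty.

The first station has empty scope, and its nodes hold arbitrary non-negative constants. The last station has full scope, and its nodes are the children of the root. At the end, nodes of empty scope are absorbed into the weights. Sum nodes left without children are deleted, together with the products that use them.

A station with scope $A$ *holds* a union of blocks $B$ if the first $|A\triangle B|$ index positions can be identified with $A\triangle B$ so that each node $z\in\{0,1\}^{A\triangle B}$ computes
$$\psi_z(x_A)=[x_{A\setminus B}=z_{A\setminus B}]\;f_B(x_{A\cap B},z_{B\setminus A}).$$
The first station can hold any $B$ whose size is at most its width. If the last station holds $B$, the root computes $f$ by giving $\psi_z$ the weight $f_{B^c}(z)$.

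Two operations can be carried out by choosing weights, provided the stations are wide enough.

1. *Add a variable $i$ to $A$, keeping $B$.* If $i\notin B$, append an index position and set $\psi'_{z,a}=[X_i=a]\psi_z$. If $i\in B$, remove its position and set $\psi'_z=\sum_a[X_i=a]\psi_{z,a}$.
2. *Add a block $S_j$ to $B$, keeping $A$.* Append a position for each variable of $S_j\setminus A$, copying values. Multiply node $z$ by $f_j(z_{S_j})$. Then sum out the positions of $S_j\cap A$ one at a time. This takes at most $|S_j|+1$ idle links and at most $|A\triangle B|+|S_j|$ positions.

When a position is removed, the last occupied position takes its place. Each link therefore changes at most two index bits. Spare idle links copy values, and unused links get weight zero.

*Part (a).* For each cyclic shift of $1,\ldots,n$, build a chain that adds the variables in that order. Give all stations width $\lceil(1/2+\varepsilon)n\rceil$. There are at most $n^2$ decompositions.

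Given (4), choose a union of blocks with $n/2\le|B|\le(1/2+\varepsilon)n$. Assign $+1$ to the variables in $B$ and $-1$ to the others. The total is non-negative, so the shift that starts just after a minimum prefix sum has all its prefix sums non-negative. Each prefix $A$ of this shift satisfies
$$|A\triangle B|=|B|-|A\cap B|+|A\setminus B|\le|B|.$$
Operation 1 thus carries $B$ from the first station to the last.

*Part (b).* Set
$$\rho=2\gamma\kappa,\qquad\delta=\frac{2\gamma}3+\frac{1-2\gamma}2.$$
Since $\kappa+1/3=\lambda$ and $2\gamma(1-\lambda)=1/2$, we have $\rho+\delta=\gamma$. Let $r=\lceil1/\varepsilon\rceil$, $K=\lceil2^{(\rho+\varepsilon)n/r}\rceil$, and
$$d_t=\Big\lceil\Big(\frac tr\delta+\Big(1-\frac tr\Big)\gamma+4\varepsilon\Big)n\Big\rceil,\qquad0\le t\le r.$$

---

**Algorithm 1** GenerateModule

1. Assign each variable independently and uniformly to one of $V_1,\ldots,V_r$.
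2. For each $t$, draw independent uniform subsets $T_{t,1},\ldots,T_{t,K}$ of $V_t$.
3. For each tuple $c\in\{1,\ldots,K\}^t$ with $0\le t\le r$, create two stations of width $d_t$. The *lower* station has scope $A_c=T_{1,c_1}\cup\cdots\cup T_{t,c_t}$. The *upper* station has scope $A_c\cup V_{t+1}\cup\cdots\cup V_r$.
4. For each $c$ of length $t\ge1$, let $c'$ omit its last entry. Join lower $c'$ to lower $c$ by adding $T_{t,c_t}$. Join upper $c$ to upper $c'$ by adding $V_t\setminus T_{t,c_t}$. Intermediate stations have width $d_t$.
5. For each $c$ of length $r$, join lower $c$ to upper $c$ by $2n$ idle links through stations of width $d_r$.

---

The first and last stations are the lower and upper stations of the empty tuple. Each tuple of length $t$ accounts for $O(n)$ links, each with an endpoint of width $d_t$. The size of the module is therefore
$$O(n^3)\sum_{t=0}^rK^t2^{d_t}\le2^{(\gamma+5\varepsilon+o(1))n}.$$

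Fix the blocks in (4). Let $B_0$ be the union of the longest initial run of blocks having at most $\gamma n$ variables. Define $B_1$ in the same way from the final blocks. These sets are disjoint, and each has at least $(\gamma-\varepsilon)n$ variables. Call the other blocks *middle* blocks.

Let $p_j$ be $2/3$ for blocks in $B_0$, $1/2$ for middle blocks, and $1/3$ for blocks in $B_1$. Call $T\subseteq V_t$ *good* if
$$|T\cap S_j|=\lfloor p_j|V_t\cap S_j|\rfloor\quad\text{for all }j.$$

With probability tending to one, $|V_t\cap S_j|=|S_j|/r\pm n^{2/3}$ for all $t$ and $j$. In that case Stirling's formula shows that a uniform subset of $V_t$ is good with probability at least
$$2^{-\kappa|V_t\cap(B_0\cup B_1)|-o(n)}\ge2^{-\rho n/r-o(n)}.$$
So, with probability at least $1/2$, the groups have these intersection sizes and each contains a good set $T_{t,c_t}$.

Follow the path given by $(c_1,\ldots,c_r)$. Hold $B_0$ through the lower stations, add the middle blocks along the idle links, and hold the complement of $B_1$ through the upper stations.

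We check that the widths suffice. Every set $B$ held on this path contains $B_0$ and misses $B_1$. Within $V_t$, the good set therefore disagrees with $B$ on a third of $B_0\cup B_1$ and on half of each middle block, up to rounding. This is at most $(\delta+\varepsilon)n/r+o(n)$ variables.

At a station of a tuple of length $t$, the first $t$ groups each contribute at most this amount to $|A\triangle B|$. Each later group contributes its intersection with $B_0$ at a lower station, or with $B_1$ at an upper station. Hence
$$|A\triangle B|\le\Big(\frac tr\delta+\Big(1-\frac tr\Big)\gamma+\varepsilon\Big)n+o(n).$$
Within a chain that adds part of a group, or while adding a block, at most $\varepsilon n+o(n)$ further positions are needed. The width $d_t$ is therefore sufficient.

Success depends only on the blocks, and not on the factors $f_j$. There are at most $(5/\varepsilon)^n$ ordered partitions into blocks. Take $n^2$ independent modules under a common sum. The probability that some partition is served by none of them is at most $(5/\varepsilon)^n2^{-n^2}<1$. □

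Since $2^\gamma<1.345$, Theorems 1 and 3(b) place the optimal size between $1.333^n$ and $1.345^n$. Theorems 2 and 3(a) give the exact exponent $1/2$ when there are few decompositions.

The arguments extend to variables with $q$ values, for a fixed prime power $q$. Lemma 3 holds over $\mathbb F_q$ with $q$ in place of 2. For $k=L/2$, the expected factor in (3) under independent labels is at most
$$2q^{-L/2}+3\Big(\frac{q+1}{2q}\Big)^L\le5\Big(\frac{q+1}{2q}\Big)^L.$$
Universality therefore requires size $(2q/(q+1))^{n-o(n)}$.

Conversely, use $q$-ary indices of length $\lceil2\varepsilon n\rceil$. Give every subset of the variables a chain of $2n$ idle links, and link its end to the start of the chain of each one-element extension. Adding each block first to $A$ and then to $B$ represents (4) in size $2^{(1+O(\varepsilon))n}$. The optimal base thus tends to 2 as $q$ grows. For 256 gray levels it lies between 1.992 and 2.

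## 5 LEARNING WITH SMALLER ARCHITECTURES

An architecture that is not universal might still come close to every small SPN in log-likelihood. We measure its progress from the uniform distribution, which spends $n$ bits on each example.

**Definition 3** *The* saving *of an architecture on $P$ is the supremum of $\mathbb E_{X\sim P}\log(2^nQ(X))$ over the distributions $Q$ that it represents.*

An architecture that represents $P$ saves $n$ minus the entropy of $P$. Let $\mathcal T_H$ be the set of distributions that have entropy at most $H$ and an SPN of size at most $n^4$.

**Theorem 4** *Let $n$ be large and $30\log n\le b\le H\le n/1000$.*

*(a) Every architecture of size at most $2^b$ saves at most $320\,nb/H$ bits on some member of $\mathcal T_H$.*

*(b) A naive Bayes architecture of size at most $2^b$ saves at least $nb/(150H)$ bits on every member of $\mathcal T_H$.*

*Proof.* (a) Let $k=2\lceil\log n\rceil$, $m=\lfloor H/k\rfloor$ and $\ell=\lfloor km/4\rfloor\ge H/16$. For each variable, independently choose $j_i\in\{1,\ldots,m\}$ and $a_i\in\mathbb F_2^k$ uniformly. The target is the distribution of
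$$X_i=\langle a_i,Y_{j_i}\rangle,\qquad i=1,\ldots,n,$$
where $Y_1,\ldots,Y_m$ are independent and uniform in $\mathbb F_2^k$. It has entropy at most $km\le H$. It is a product of tables of total size $O(n2^k)=O(n^3)$, so it lies in $\mathcal T_H$.

For a set $A$, the marginal $X_A$ is uniform on a subspace, so its largest probability is $P(X_A=0)$. Let $\zeta$ count the vectors $Y_j$ that are zero. If $|A|\le\ell$, averaging over the choice of target gives
$$\mathbb E\big[2^{|A|}P(X_A=0)\big]=\mathbb E(1+\zeta/m)^{|A|}\le\mathbb E\,e^{k\zeta/4}\le(1+2^{-k/2})^m\le e.$$

Apply Lemmas 1 and 2(b) to the architecture, with $N\le2^{2b}$. Write $A_g$ for the scope of dictionary entry $g$. These scopes do not depend on the weights, so we can fix a target with
$$\sum_g2^{|A_g|}P(X_{A_g}=0)\le eN^2.$$

For any weights, let $\Gamma(x)=1+\sum_g2^{|A_g|}g(x_{A_g})$. Then $\mathbb E_P\Gamma\le1+eN^2\le2^{5b}$. Since $Q$ is a mixture of products of at most $4n/\ell$ entries, we have $2^nQ(x)\le\Gamma(x)^{4n/\ell}$. By Jensen's inequality, the saving is at most $(4n/\ell)\,5b\le320\,nb/H$.

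(b) Now apply Lemmas 1 and 2(b) to the target, with $N=O(n^5)$ and $\ell=\lfloor nb/(8H)\rfloor$. Sample a product from the mixture, and sample $X$ from that product. The expectation of $\sum_g\log(1/g(X_{A_g}))$, summed over the factors of the product, is the entropy of $X$ given the product. This is at most $H$. With probability at least $1/2$, the sum is therefore at most $2H$.

Factors with fewer than $\ell/8$ variables cover at most $n/2$ variables, so there are at least $n/(2\ell)$ other factors. On the event above, one of them satisfies
$$|A_g|\ge\ell/8,\qquad g(X_{A_g})\ge2^{-4H\ell/n}\ge2^{-b/2}.$$

Create a component for each pair $(g,y)$ with $|A_g|\ge\ell/8$ and $g(y)\ge2^{-b/2}$. It sets $X_{A_g}=y$ and leaves the other variables uniform. There are $M\le N^22^{b/2}$ components. Give each weight $1/(2M)$, and give the uniform distribution weight $1/2$. One naive Bayes architecture of size $O(n^{11}2^{b/2})\le2^b$ accommodates this mixture for every target.

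We always have $2^nQ(X)\ge1/2$. With probability at least $1/2$, we also have $2^nQ(X)\ge2^{\ell/8-b-1}$. Since $\ell/8\ge b$ and $H\le n/1000$, the saving is at least
$$-1+\tfrac12(\ell/8-b)\ge\frac{nb}{128H}-b\ge\frac{nb}{150H}.\qquad\square$$

**Corollary 2** *Let $n$ be large and $30\log n\le b\le10^{-6}n$. Over targets $P$ with SPNs of size at most $n^4$, the least worst-case value of $\inf_Q\mathrm{KL}(P\|Q)$ attainable by an architecture of size at most $2^b$ is $n-\Theta(\sqrt{nb})$.*

*Proof.* The divergence equals $n$ minus the entropy minus the saving. Set $H=\sqrt{nb}$. Theorem 4(a) gives the lower bound. For the upper bound, use Theorem 4(b) when the entropy is at most $H$, and the uniform distribution otherwise. □

In particular, every polynomial-size architecture loses all but $O(\sqrt{n\log n})$ of $n$ bits on some polynomial-size SPN.

## 6 CONCLUSION

A fixed complete and consistent architecture can represent all small SPNs only at exponential cost. For Boolean variables the base lies between $4/3$ and $1.345$. It becomes exactly $\sqrt2$ for decomposable architectures with subexponentially many decompositions. At smaller sizes, the worst-case saving on low-entropy targets is within a constant factor of that of a flat mixture. Better guarantees require prior knowledge of the domain, such as locality in images, or a graph learned from the data.

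We have not closed the gap between $4/3$ and $2^\gamma$. In our construction it comes from the middle blocks, which the chosen scopes split evenly. The optimal constant in Theorem 4 and the size of universal architectures with negative weights are also left open.
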